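# The Price of Ordering the Variables in Pace Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pace regression adjusts the coordinates of a least squares fit in an orthogonal basis, using an estimated distribution of effects. Its theory treats the basis as fixed, but in practice the basis comes from a stepwise ordering computed on the same data. This paper determines what that reuse can cost. Let $S$ be the mean squared effect, and estimate the distribution by maximum likelihood. The risk is then at most $1+S$ times that of ordinary least squares (OLS) if $S\le1$, and at most $4S/(1+S)$ times if $S\ge1$. This bound holds in finite samples for every data-dependent basis, and is asymptotically sharp for every $S$. Forward selection and backward elimination both attain its limiting value 4, on designs arbitrarily close to orthonormal. Even with independent Gaussian predictors and equal coefficients, backward elimination makes pace regression asymptotically worse than OLS once the signal is strong, although a fixed order makes it better.

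**Keywords:** Linear regression; empirical Bayes; mixture distribution; stepwise selection; inverse first-passage problem

## 1 Introduction

In a fixed orthonormal basis, a linear regression with $k$ variables becomes $k$ independent estimation problems. The pace regression of Wang and Witten (1999) pools them: it estimates the distribution of the $k$ effects and adjusts each coordinate accordingly. Its authors argue that the result improves on OLS in all situations. Their most striking experiments show a large gain when every variable has the same substantial effect.

Those experiments obtain the basis by backward elimination. The basis therefore depends on the response, and so do the effects that are being estimated. One might expect this to be harmless. On an orthogonal design the order has no influence on the adjusted fit, and a procedure that uses all $k$ coordinates seems to involve no selection.

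This paper asks how much the ordering can cost, and finds that the answer is a factor of four. There are three results.

First, no choice of basis can do worse. The likelihood equations confine the adjusted fit to a spherical cap that is the same in every basis. This gives a finite-sample risk bound that is asymptotically sharp at every signal strength.

Second, ordinary stepwise methods reach the factor four. They can reflect the noise, so that the coordinates look like a normal sample around one common effect while each deviation has the opposite sign to the actual error. Shrinking toward the center then doubles the error. Equal coefficients and equal, vanishingly small correlations already give the factor $12/\pi\approx3.82$.

Third, a specially constructed design is not needed to lose to OLS. It happens in the equal-coefficient Gaussian model of the original experiments, with many observations and a sufficiently high signal-to-noise ratio.

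Section 2 fixes notation and reviews earlier work. Section 3 treats arbitrary bases. Section 4 develops a way to calculate the risk when effects are large, which Sections 5 and 6 apply to stepwise orderings. Section 7 discusses the scope of the results. Two longer proofs appear in the appendices.

## 2 Issues in choosing the basis

### 2.1 Linear models and the loss

Let $y=X\beta^*+e$, where $X$ is $n\times k$ of rank $k$ and $e\sim N(0,I)$. The noise variance is known and has been scaled to one. The mean squared effect is $S=\|X\beta^*\|^2/k$.

Let $b_1,\dots,b_k$ be an orthonormal basis of the column space of $X$, possibly depending on $y$. Write
$$a_j=b_j'y,\qquad \theta_j=b_j'X\beta^*,\qquad \varepsilon_j=b_j'e .$$
The $a_j^2$ are the estimated *dimensional absolute distances* of Wang and Witten. A fit $\sum_j\tilde a_jb_j$ has *risk ratio*
$$\rho=E\|\tilde a-\theta\|^2/k,$$
and OLS has $\rho=1$. Lengths do not depend on the basis, so for constants $\alpha_1,\alpha_2$,
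$$E\|\alpha_1\varepsilon+\alpha_2\theta\|^2=k(\alpha_1^2+\alpha_2^2S). \tag{1}$$

### 2.2 Stepwise orderings

For a set $T$ of variables and $i\notin T$, let $x_i^\perp$ be the residual of column $i$ on the columns in $T$. Denote the coordinates along $x_i^\perp/\|x_i^\perp\|$ by $a_i(T)$, $\theta_i(T)$ and $\varepsilon_i(T)$. An ordering determines a basis by taking $T$ to be the predecessors of $i$.

*Forward selection* adds the variable maximizing $|a_i(T)|$, where $T$ is the set already chosen. *Backward elimination* removes the variable minimizing $|a_i(T)|$, where $T$ consists of the other remaining variables, and places it after them. These are the usual partial-F orderings.

### 2.3 The adjustment

We study PACE$_6$, the best-performing procedure in Wang and Witten's experiments. They leave the estimator of the mixing distribution as a separate choice. Unless stated otherwise we use nonparametric maximum likelihood.

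Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $K(x,u)=\varphi(x-u)+\varphi(x+u)$.

**Procedure 1 (PACE$_6$).** *Choose a distribution $\hat G$ on $[0,\infty)$ to maximize $\prod_jf(a_j)$, where $f(x)=\int K(x,u)\,d\hat G(u)$. Output*
$$\tilde a_j=\operatorname{sign}(a_j)\,\frac{\int uK(a_j,u)\,d\hat G(u)}{f(a_j)} .$$

This is their equation (43), expressed in square roots. Write $d=a-\tilde a$ for the adjustment, so that $\tilde a-\theta=\varepsilon-d$.

We need two standard facts. The first is the gradient condition for a maximum (Lindsay, 1995):
$$D(u):=\frac1k\sum_j\frac{K(a_j,u)}{f(a_j)}\le1\quad\text{for all }u\in\mathbb R,\qquad D=1\quad\hat G\text{-a.e.} \tag{2}$$
The second is a bound of the kind used by Jiang and Zhang (2009). Since $K(x,u)\le2\varphi(|x|-u)$ for $u\ge0$, Jensen's inequality gives
$$\exp(d_j^2/2)\le2\varphi(0)/f(a_j). \tag{3}$$

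### 2.4 Earlier work

For fixed coordinates, nonparametric empirical Bayes estimation is well understood. Jiang and Zhang (2009) study the posterior mean under the maximum likelihood prior on $\mathbb R$, which they call GMLEB. They show that it approaches the best separable rule. At a fixed signal strength $S>0$ it is also asymptotically minimax, with worst-case ratio $S/(1+S)$.

Saha and Guntuboyina (2020) and Soloff et al. (2021) extend this theory to multivariate and heteroscedastic data. Zhang and Volgushev (2026) obtain parametric rates for finite mixtures. All these results assume independent observations, an assumption that a data-dependent basis removes.

The bias caused by competition between variables is an old concern (Miller, 1990). Donoho and Johnstone (1994) allow a basis to be selected from a library, but raise the threshold according to the logarithm of the library's size. Tibshirani and Rosset (2019) study the extra optimism caused by tuning an estimator on its own data. We know of no earlier sharp risk bound for a nonparametric empirical Bayes rule in a data-dependent basis.

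## 3 The worst case over all bases

The adjustment depends on the basis in a complicated way, but it obeys two constraints that do not.

**Lemma 1.** *For every data vector $a$,*
$$\|d\|^2\le\langle a,d\rangle\le k. \tag{4}$$

*Proof.* Orient the basis so that all $a_j\ge0$. Give the triple $(J,\sigma,U)$, with $\sigma=\pm1$, the law
$$\frac{\varphi(\sigma a_j-u)}{kf(a_j)}\,d\hat G(u),$$
and put $Y=\sigma a_J$. Then $J$ is uniform and $\tilde a_J=E[U\mid J]$. By (2), $U$ has law $\hat G$.

At $\hat G$-almost every $u$, the smooth function $D$ has a maximum on $\mathbb R$. The conditions $D'(u)=0$ and $D''(u)\le0$ read
$$E[Y-U\mid U]=0,\qquad E[(Y-U)^2\mid U]\le1 .$$
Consequently
$$\|\tilde a\|^2/k\le EU^2=E[UY]\le E[U|Y|]=\langle\tilde a,a\rangle/k ,$$
which is the first inequality in (4). The second follows from
$$\langle\tilde a,a\rangle/k\ge EU^2=EY^2-E(Y-U)^2\ge\|a\|^2/k-1.\qquad\square$$

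**Theorem 3.1.** *For every $n$, $k$, $X$ and $\beta^*$, and every data-dependent basis,*
$$\rho\le\psi(S):=\begin{cases}1+S,&S\le1,\\[2pt] 4S/(1+S),&S\ge1.\end{cases}$$

*Proof.* For $0\le\lambda\le\frac12$, Lemma 1 gives
$$\|d-\lambda a\|^2\le(1-2\lambda)\langle a,d\rangle+\lambda^2\|a\|^2\le(1-2\lambda)k+\lambda^2\|a\|^2 .$$
By (1), the right side has expectation $k\{(1-\lambda)^2+\lambda^2S\}$. So does $\|\varepsilon-\lambda a\|^2$. Since $\varepsilon-d=(\varepsilon-\lambda a)-(d-\lambda a)$,
$$\rho\le4\{(1-\lambda)^2+\lambda^2S\}.$$
Take $\lambda=\min\{\frac12,\frac1{1+S}\}$. □

The proof uses only the mean and covariance of the noise. The bound cannot be improved even when the noise is normal.

**Theorem 3.2.** *Fix $S\ge0$, and take any sequence of problems with mean squared effect $S$ and $k\to\infty$. There are data-dependent bases for which $\rho\to\psi(S)$.*

*Proof.* Let $y^*=X\beta^*$, let $\bar e$ be the projection of $e$ on the column space, and put $\hat y=y^*+\bar e$. With $\lambda$ as above, define
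$$v=(1-2\lambda)y^*+2(1-\lambda)\bar e .$$
All limits below are in probability. Since $\|\bar e\|^2/k\to1$ and $\langle y^*,\bar e\rangle/k\to0$, direct calculation gives
$$\frac{\langle v,\hat y-v\rangle}k\to0,\quad \frac{\|v\|^2}k\to\max(S,1),\quad \frac{\|\hat y-v\|^2}k\to\min(S,1),\quad \frac{\|v-y^*\|^2}k\to\psi(S).$$

Take $b_1=v/\|v\|$. Complete the basis so that $a_2=\dots=a_k=r_k\ge0$. Then $\|a_1b_1-v\|=o(\sqrt k)$ and $r_k\to r=\min(\sqrt S,1)$.

The inequality $D(a_1)\le1$ gives $f(a_1)\ge\varphi(0)/k$. Hence $d_1^2\le2\log(2k)$ by (3).

The inequality $D(0)\le1$ gives
$$\int e^{-u^2/2}\cosh(r_ku)\,d\hat G(u)\ge1-1/k .$$
The integrand converges uniformly to a function that is below one for $u>0$ and vanishes at infinity. Thus $\hat G$ converges weakly to the point mass at zero. As $uK(r_k,u)$ is uniformly bounded, $\tilde a_2\to0$.

The adjusted fit is therefore within $o(\sqrt k)$ of $v$. Fatou's lemma and Theorem 3.1 complete the proof. □

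For $S\le1$ we have $v=\bar e$. In the worst basis, the procedure retains all the noise and discards all the signal. This basis was built for the purpose, however, and it remains to see what stepwise orderings can do.

## 4 Calculating the risk for large effects

In the rest of the paper, the coordinates cluster around a value $c_k\to\infty$. The reflected term in $K$ then disappears, and (2) takes a limiting form.

**Definition 4.1.** *A distribution $G$ on $\mathbb R$, with $g(x)=\int\varphi(x-u)\,dG(u)$, is a* fit *to a random variable $W$ if*
$$E\,\frac{\varphi(W-u)}{g(W)}\le1\quad\text{for all }u. \tag{5}$$
*Its adjustment function is $d_G=-g'/g$.*

**Lemma 2.** *Suppose that $c_k\to\infty$ and that the empirical distribution of the pairs $(\varepsilon_j,a_j-c_k)$ converges weakly, in probability, to the law of $(Z,W)$, where $Z\sim N(0,1)$. Then*
$$\liminf\rho\ge\inf_GE\{Z-d_G(W)\}^2,$$
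*the infimum being over fits to $W$. If the fit is unique and $k^{-1}\sum_j(a_j-c_k)^2\to EW^2<\infty$ in probability, then $\rho$ converges to the right side.*

*Proof.* Passing to a subsequence, assume that the convergence is almost sure, and fix an outcome. Every subsequence has a further one along which $\hat G$, shifted by $-c_k$, converges vaguely to a measure $G$ of mass at most one. Along it, $f(c_k+x)\to g(x)$ locally uniformly.

Apply Fatou's lemma to $D(c_k+u)\le1$. This gives (5), and in particular $G\ne0$. Integrating (5) against $G$ shows that $G$ has mass one, so it is a fit.

The adjustment at $c_k+x$ converges locally uniformly to $d_G(x)$. Therefore
$$\liminf k^{-1}\sum_j(\varepsilon_j-d_j)^2\ge E\{Z-d_G(W)\}^2 .$$
Taking expectations with Fatou's lemma proves the first assertion.

For the second, convergence of second moments makes $\varepsilon_j^2$ and $(a_j-c_k)^2$ uniformly integrable under the empirical distributions. From (3) and $D(c_k)\le1$,
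$$k^{-1}\sum_j\exp\{[d_j^2-(a_j-c_k)^2]/2\}\le2 ,$$
so the same holds for $d_j^2$. The average loss thus converges in probability. It is at most $2\|\varepsilon\|^2/k+2$ by Lemma 1, so its expectation converges too. □

**Lemma 3.** *The fit is unique in the following cases.*

1. *If $W$ has no atoms and $Ee^{uW}\le e^{u^2/2}$ for all $u$, the fit is the point mass at zero, and $d_G(W)=W$.*
2. *If $W=\Theta+Z$, with $\Theta$ independent of $Z$ and of variance $v$, the fit is the law of $\Theta$, and $E\{Z-d_G(W)\}^2\le v/(1+v)$.*

*Proof.* In the first case put $q=g/\varphi$. The hypothesis gives $Eq(W)\le1$, and (5) gives $E[1/q(W)]\le1$. Hence $q(W)=1$ almost surely. Since $q$ is analytic, $q\equiv1$.

In the second case let $g_0$ be the density of $W$. Integrating (5) against the law of $\Theta$ gives $\int g_0^2/g\le1$, which forces $g=g_0$. Then $Z-d_G(W)=E[\Theta\mid W]-\Theta$, and the best linear predictor supplies the bound. □

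## 5 Forward selection and backward elimination

When coefficients are large, a small rotation of the basis moves the effects appreciably while leaving the noise almost unchanged. The next lemma makes this precise. Put $z=(X'X)^{-1/2}X'e\sim N(0,I)$.

**Lemma 4.** *Let $X'X=I+H/M$ and $\beta_i^*=M+\nu_i$. Suppose that $H$ is symmetric with zero diagonal, $|H_{ij}|\le C/k$, $|\nu_i|\le C$ and $M\ge\max(2C,1)$. On the event $\|z\|_1\le k$, uniformly in $T$ and $i\notin T$,*
$$\varepsilon_i(T)=z_i+O(1/M),\qquad a_i(T)=M+\nu_i+z_i+\sum_{j\notin T}H_{ij}+O(1/M).$$
*The implied constants depend only on $C$.*

*Proof.* Write $\Sigma=X'X$. By a Neumann series, the regression coefficients $\Sigma_{TT}^{-1}\Sigma_{Ti}$ are each $O(1/(kM))$. Hence $x_j'x_i^\perp=\Sigma_{ij}+O(1/(kM^2))$ for $j\notin T$, while this inner product vanishes for $j\in T$. In particular $\|x_i^\perp\|=1+O(1/(kM^2))$. Summing against $\beta^*$ gives
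$$\theta_i(T)=M+\nu_i+\sum_{j\notin T}H_{ij}+O(1/M).$$
By the binomial series, the entries of $\Sigma^{1/2}-I$ are also $O(1/(kM))$. Since $X'e=\Sigma^{1/2}z$, it follows that $\varepsilon_i(T)=z_i+O(\|z\|_1/(kM))$. □

Now let $k$ and $M$ tend to infinity at arbitrary rates, with $C$ fixed. The event in Lemma 4 has probability tending to one.

The two stepwise methods can be treated together. Call a variable *processed* once it has been removed or added, as the case may be. Define $\mu$ and $\zeta$ by
$$(\mu,\zeta)=(\nu,z)\ \ \text{(backward)},\qquad(\mu,\zeta)=(-\nu-H\mathbf 1,\,-z)\ \ \text{(forward)}.$$
Give an unprocessed variable the *score*
$$w_i=\mu_i+\zeta_i+\sum_{j\text{ processed}}H_{ij}. \tag{6}$$
Its current coordinate is $M+w_i+O(1/M)$ in backward elimination, and $M-w_i+O(1/M)$ in forward selection.

Call $i$ *regular* if $|z_i|\le M/2$. All but $o_P(k)$ variables are regular, and regular variables have positive coordinates when $M$ is large. So whenever either method processes a regular variable, its score is within $O(1/M)$ of the lowest among the unprocessed regular variables.

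**Example 1** *Equal coefficients and equal correlations.* Let $\beta_i^*=M$ for all $i$, and $H_{ij}=-\kappa/k$ for $i\ne j$, where $\kappa=12/\sqrt\pi$.

Each step changes all scores equally. By the Glivenko–Cantelli theorem, a fraction $\Phi(\zeta_i)+o_P(1)$ of the variables is processed before a regular variable $i$. For both methods, Lemma 2 therefore applies with $c_k=M+O(1)$ and
$$W=Z-\kappa\{\Phi(Z)-\tfrac12\}.$$
The second moments converge because $a_i-c_k=z_i+O(1)$.

The variable $W$ is symmetric, and $EW^2=1-\kappa/\sqrt\pi+\kappa^2/12=1$. On $Z\ge0$ it is a convex function of $Z$ whose minimum is about $-1.44$, and $-\frac32\le W\le(Z-3)_+$. For $p\ge2$, therefore,
$$EW^{2p}\le(\tfrac32)^{2p-2}+E(|Z|-3)_+^{2p}\le(\tfrac34+e^{-9/2})\,EZ^{2p}<EZ^{2p}.$$
Hence $Ee^{uW}\le e^{u^2/2}$, and Lemma 3 yields
$$\rho\to E(Z-W)^2=\kappa^2/12=12/\pi .$$

In a fixed order, the same problem has $W=\Theta+Z$ with $\Theta$ independent and uniform on an interval of length $\kappa$. The limiting ratio is then at most $12/(12+\pi)<0.8$. The whole deterioration is due to the ordering.

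To reach 4 we need $W=-Z$. This is achieved by adding a small proportion of variables that are processed at prescribed stages.

**Theorem 5.1.** *Let $M_k\to\infty$, however slowly. For each of forward selection and backward elimination, there are designs with unit-length columns, and coefficients, such that*
$$\|X'X-I\|_{\rm op}\to0,\qquad\max_i|\beta_i^*/M_k-1|\to0,\qquad\rho\to4 .$$

*Proof.* Fix $R\ge1$ and $0<\eta<1$. Divide the variables into $m=\lfloor\eta k\rfloor$ *markers* and $k-m$ *main* variables. For $i\ne j$, put $H_{ij}=0$ if both are main and $H_{ij}=-4R/m$ otherwise. Let $\Lambda=4R(k-m)/m$. Set $\mu_i=0$ for main variables, and for the $r$th marker set
$$\mu_r=\Lambda u_r,\qquad u_r=\Phi(-R+2Rr/m).$$
This determines $\nu$ for each method. Lemma 4 applies with $M=M_k$ and a constant $C(R,\eta)$.

When fractions $p$ of the main variables and $q$ of the markers have been processed, the scores (6) are
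$$w_i=\zeta_i-4Rq\quad\text{(main)},\qquad w_r=\Lambda(u_r-p)+\zeta_r-4Rq\quad\text{(marker)}.$$
Let $p_i,q_i$ be these fractions just before the regular main variable $i$ is processed. As in Example 1, $p_i=\Phi(\zeta_i)+o_P(1)$, uniformly in $i$.

A regular marker processed before $i$ was preferred to $i$ at a moment when $p\le p_i$. It therefore satisfies
$$u_r+\zeta_r/\Lambda\le p_i+\zeta_i/\Lambda+O(1/M).$$
A regular marker processed after $i$ satisfies the reverse inequality, with an error of the same order. Counting markers gives, uniformly in $i$,
$$q_i=F_\Lambda\big(\Phi(\zeta_i)+\zeta_i/\Lambda\big)+o_P(1).$$
Here $F_\Lambda$ is the distribution function of $\Phi(V)+Z'/\Lambda$, with $V$ uniform on $[-R,R]$ and $Z'$ an independent standard normal variable.

As $\eta\to0$ we have $\Lambda\to\infty$, and
$$F_\Lambda(\Phi(x)+x/\Lambda)\to\frac{x+R}{2R}\quad\text{uniformly on }[-R,R].$$
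Choose $\eta=\eta(R)<1/R$ small enough. Then every regular main variable with $|\zeta_i|\le R$ is processed with a score within $1/R+o_P(1)$ of $-\zeta_i-2R$. For these variables,
$$|a_i-c_k+z_i|\le1/R+o_P(1),$$
where $c_k=M_k-2R$ for backward elimination and $c_k=M_k+2R$ for forward selection.

Finally, let $R$ increase with $k$ so slowly that all the $o_P(1)$ terms still vanish and $\{R+C(R,\eta(R))\}/M_k\to0$. The assertions about $X$ and $\beta^*$ follow. The pairs $(\varepsilon_j,a_j-c_k)$ have limiting law $(Z,-Z)$, so Lemmas 2 and 3 give $\liminf\rho\ge E(2Z)^2=4$. Theorem 3.1 gives the opposite bound. □

Changing the estimator of the mixing distribution does not help.

**Corollary 5.1.1.** *In these problems, replace $\hat G$ by any estimator whose fitted distribution function is uniformly within $o_P(1)$ of the empirical distribution function of the $|a_j|$. Then $\liminf\rho\ge4$. This includes the minimum Kolmogorov distance estimator over all mixing distributions.*

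*Proof.* The fitted mixture, shifted by $-c_k$, converges to $N(0,1)$. The shifted mixing distribution is therefore tight and converges to the point mass at zero. The lower bound now follows as in Lemma 2. The minimum distance estimator qualifies because the point mass at $c_k$ already fits to within $o_P(1)$. □

## 6 Independent Gaussian predictors

Let $X$ have independent $N(0,1)$ entries, and let every coefficient equal $\sqrt{s/k}$, so that $s$ is the signal-to-noise ratio of one observation. Apart from the intercept, this is the model of Wang and Witten's Examples 5 and 6 when no variable is redundant. They use $s=\frac12$ and $s=2$. In this section the risk is also averaged over $X$.

**Theorem 6.1.** *With a fixed order, for every $s>0$,*
$$\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ \rho\le\frac s{s+2}<1 .$$
*With backward elimination, there are absolute constants $c_0,s_0>0$ such that for every $s\ge s_0$,*
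$$\liminf_{k\to\infty}\ \liminf_{n\to\infty}\ \rho\ge1+\frac{c_0}{\sqrt s}>1 .$$

The proof uses a particle system. Let $\xi(t)=Z+\sqrt s\,B(t)$, where $B$ is a Brownian motion independent of $Z\sim N(0,1)$. Run $k$ independent copies $\xi_i$. At each time $t_j=(j-\frac12)/k$, $1\le j\le k$, remove the lowest surviving particle. Let $\tau_i$ be the removal time of particle $i$.

Limits of such systems are well studied (De Masi et al., 2017; Atar, 2020; Klump, 2023). They lead to the inverse first-passage problem (Anulova, 1980; Ekström and Janson, 2016). We need the starting points of the particles and a monotonicity property of the boundary, so Appendix A proves the following version directly.

**Lemma 5.** *Every sequence $k\to\infty$ has a subsequence for which there is a nondecreasing, right-continuous function $h$ on $(0,1)$ with the following properties.*

1. $-2\sqrt{\log(2/t)}\le h(t)\le\Phi^{-1}(t)$.
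2. *With $\ell(t)=h(t)\sqrt{1+st}$, the time $\tau=\inf\{t>0:\xi(t)\le\ell(t)\}$ is uniform on $(0,1)$.*
3. *The empirical distribution of $(\xi_i(0),\xi_i(\tau_i))$ converges in probability to the law of $(Z,W)$, where $W=\xi(\tau)=\ell(\tau)$.*

The law of $W$ has a sharp lower edge, near which the procedure makes substantial adjustments. By the time a particle reaches that edge, however, it has almost forgotten its starting point $Z$. The next lemma quantifies both facts and is proved in Appendix B. From here on, $c$ and $C$ denote positive absolute constants.

**Lemma 6.** *For all sufficiently large $s$, every fit $G$ to this $W$ satisfies*
$$\Delta^2:=E\,d_G(W)^2\in[c\,s^{-1/2},\infty),\qquad|E\,Zd_G(W)|\le s^{-3/10}\Delta+Cs^{-3/5}(\log s)^{3/2}.$$

*Proof of Theorem 6.1.* Fix $k$ and let $n\to\infty$. Then $(X'X-nI)/\sqrt n$ and $X'e/\sqrt n$ converge jointly in law to independent limits $\Gamma$ and $z\sim N(0,I)$. The matrix $\Gamma$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

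For $j\notin T$ we have $x_j'x_i^\perp=x_j'x_i+O_P(1)$. It follows that, jointly in law over all $i$ and $T$,
$$\varepsilon_i(T)\to z_i,\qquad a_i(T)-\sqrt{ns/k}\to z_i+\sqrt{s/k}\,\Big(\tfrac12\Gamma_{ii}+\sum_{j\notin T,\ j\ne i}\Gamma_{ij}\Big). \tag{7}$$
To evaluate an iterated limit, choose $n=n_k$ so that $\rho$ is within $1/k$ of the inner limit. Take it large enough that $c_k=\sqrt{n_ks/k}\to\infty$ and that the errors in (7) are negligible.

In a fixed order, the limits in (7) are independent across $i$. Lemma 2 applies with $W=\Theta+Z$, where $\Theta$ is an independent mixture of $N(0,st)$ over uniform $t\in(0,1)$. Its variance is $s/2$, so Lemma 3 gives the first assertion.

In backward elimination, all coordinates are positive with probability tending to one, and ties in (7) have probability zero. The smallest limiting coordinate is therefore removed at each step. Removing $j$ adds $\sqrt{s/k}\,\Gamma_{ij}$ to each survivor $i$. These entries have not been used at an earlier step, so the additions are fresh independent $N(0,s/k)$ variables. The diagonal term supplies the initial increment, of variance $s/(2k)$.

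The limit is thus exactly the particle system. Apply Lemma 5 to a subsequence realizing the outer lower limit. Lemmas 2 and 6 bound that limit below by the infimum, over fits, of
$$1+\Delta^2-2s^{-3/10}\Delta-Cs^{-3/5}(\log s)^{3/2}.$$
Since $\Delta^2\ge cs^{-1/2}$, this is at least $1+\frac12cs^{-1/2}$ for large $s$. □

## 7 Discussion

### 7.1 Other adjustments

The four theorems also hold for GMLEB. One deletes the reflected term from $K$, lets $u$ range over $\mathbb R$, and omits the orientation and the sign $\sigma$ in Lemma 1. In Theorem 3.2, one gives the equal coordinates alternating signs and applies the harmonic–arithmetic mean inequality to $D(0)\le1$. Thus for every $S\ge1$, allowing the basis to depend on the data multiplies the asymptotic worst-case risk of GMLEB by exactly four.

Taking a shorter step does not restore dominance over OLS. In the problems of Theorem 5.1, the estimate $a-\alpha d$ has limiting error $(1+\alpha)Z$. Its risk ratio tends to $(1+\alpha)^2$ for every $\alpha>0$.

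### 7.2 What remains open

Theorem 3.2 uses arbitrary bases. For stepwise bases we have proved sharpness only as $S\to\infty$, and the exact worst case at a given $S$ is unknown.

Theorems 3.1 and 6.1 use the likelihood equations, so they do not cover the minimum distance estimator in Wang and Witten's experiments. Theorem 6.1 also lets $n$ grow first and gives no useful value for $s_0$. It is consistent with their reported gains at small $s$, and shows that the gain from the likelihood version does not persist as $s$ increases.

## 8 Conclusions

Ordering the variables on the same data can make pace regression four times as risky as least squares. With maximum likelihood estimation of the effect distribution, no basis can make it worse than that. Near-orthogonality gives no protection when effects are large, and neither does close agreement between the fitted mixture and the observed coordinates. Guarantees for empirical Bayes regression therefore have to account for how the basis was chosen.

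## References

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl., 25*, 362–366.

Atar, R. (2020). A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.

De Masi, A., Ferrari, P. A., Presutti, E. and Soprano-Loto, N. (2017). Hydrodynamics of the $N$-BBM process. arXiv:1707.00799.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I, 319*, 1317–1322.

Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab., 26*, 3154–3177.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist., 37*, 1647–1684.

Klump, A. (2023). The inverse first-passage time problem as hydrodynamic limit of a particle system. *Methodol. Comput. Appl. Probab., 25*.

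Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications.* Institute of Mathematical Statistics.

Miller, A. J. (1990). *Subset Selection in Regression.* Chapman & Hall.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist., 48*, 738–762.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc., 114*, 697–712.

Wang, Y. and Witten, I. H. (1999). Pace regression. Working Paper 99/12, Department of Computer Science, University of Waikato.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

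## A Proof of Lemma 5

Put $Y(t)=\xi(t)/\sqrt{1+st}$. This is a stationary Ornstein–Uhlenbeck process in the time $\log(1+st)$.

**A discrete boundary.** Following Anulova's construction, choose $h_1,\dots,h_{k-1}$ successively, with $h_k=\infty$, so that
$$\tau^{(k)}=\min\{t_j:Y(t_j)\le h_j\}$$
is uniform on $\{t_1,\dots,t_k\}$. We claim that $h_j$ is nondecreasing.

Let $\pi_0=N(0,1)$, and let $\pi_j$ be the law of $Y(t_j)$ given $\tau^{(k)}>t_j$. Let $P_\delta$ be the Ornstein–Uhlenbeck transition operator. Let $C_p$ remove the lowest fraction $p$ of a law and renormalize. Then
$$\pi_j=C_{p_j}P_{\delta_j}\pi_{j-1},\qquad p_j=\frac1{k-j+1},\qquad\delta_j=\log\frac{1+st_j}{1+st_{j-1}},$$
except that we take $\delta_1=\infty$, as stationarity permits. The $p_j$ increase, the $\delta_j$ decrease, and $h_j$ is the $p_j$-quantile of $P_{\delta_j}\pi_{j-1}$.

Both operators preserve the stochastic order $\succeq$, and $C_p$ increases with $p$. Both also preserve the property of having a nondecreasing density relative to $\pi_0$. For a law $\pi$ with this property, $P_\delta\pi$ decreases stochastically with $\delta$. This is because the expected product of nondecreasing functions of two standard normal variables increases with their correlation.

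Now $\pi_1\succeq\pi_0$. If $\pi_j\succeq\pi_{j-1}$, then
$$P_{\delta_{j+1}}\pi_j\succeq P_{\delta_{j+1}}\pi_{j-1}\succeq P_{\delta_j}\pi_{j-1}.$$
Hence $h_{j+1}\ge h_j$ and $\pi_{j+1}\succeq\pi_j$, proving the claim.

Since $Y(t_j)\le h_j$ implies $\tau^{(k)}\le t_j$, we have $h_j\le\Phi^{-1}(j/k)$. For a lower bound, suppose $h_j<0$. The event $t_j/2\le\tau^{(k)}\le t_j$ has probability at least $t_j/2$. On it, $\xi$ falls to $h_j\sqrt{(1+st_j)/2}$ or below by time $t_j$. The Brownian maximal inequality gives $t_j/2\le\exp(-h_j^2/4)$.

By Helly's theorem, along a subsequence the step functions $t_j\mapsto h_j$ converge at continuity points to a nondecreasing, right-continuous $h$ with property 1. Define $\tau$ as in the lemma, with value 1 if the boundary is never met.

By the strong Markov property and the monotonicity of $h$, replacing $\le$ by $<$ in this definition almost surely leaves $\tau$ unchanged. (Apply the argument to the first meeting after each positive rational time.) Therefore $\limsup\tau^{(k)}\le\tau$ almost surely, and
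$$E\tau\ge\tfrac12. \tag{8}$$

**The surviving particles.** With $t_0=0$, define
$$U_j(x)=k^{-1}\#\{i:\tau_i>t_j,\ \xi_i(t_j)>x\},\qquad V_j(x)=P\{\tau^{(k)}>t_j,\ \xi(t_j)>x\}.$$
Let $\mathcal H_j$ be convolution with $N(0,s(t_j-t_{j-1}))$. Then
$$V_j=\min(\mathcal H_jV_{j-1},\,1-j/k),\qquad U_j=\min(\mathcal H_jU_{j-1}+N_j,\,1-j/k).$$
Given the past, $N_j$ is $k^{-1}$ times a sum of at most $k$ independent centered indicator functions. In the norm of $L^2(dx)$, its conditional mean square is at most $\sqrt s\,k^{-3/2}$.

Convolution and truncation are both contractions in this norm. Hence
$$\|U_j-V_j\|^2+(k-j)\sqrt s\,k^{-3/2}$$
is a nonnegative supermartingale. Since $E\|U_0-V_0\|^2\le1/k$, the maximal inequality gives
$$\max_j\|U_j-V_j\|\to0\quad\text{in probability}. \tag{9}$$

**The removed particles.** Fix $\eta>0$. Take $\gamma>0$ so small that $Y$ falls by $\eta/2$ during any given time interval of length $\gamma$ with probability less than $\gamma/2$. For $t_j\le1-3\gamma$, write $\bar h_j=h(t_j+2\gamma)$.

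For large $k$, uniformly in such $j$, we have $h_l\le\bar h_j+\eta/2$ whenever $t_l\le t_j+\gamma$. The event $t_j<\tau^{(k)}\le t_j+\gamma$ has probability $\gamma+o(1)$. Consequently
$$P\{\tau^{(k)}>t_j,\ Y(t_j)\le\bar h_j+\eta\}\ge\gamma/3 .$$
If the particle removed at $t_j$ lay above $(\bar h_j+2\eta)\sqrt{1+st_j}$, then $U_j-V_j$ would be at least $\gamma/3$ on an interval of length $\eta$. By (9), with probability tending to one this happens for no such $j$.

Take $\xi_1=\xi$. With probability tending to one, either $\tau_1>1-3\gamma$ or
$$Y(\tau_1)\le h(\tau_1+2\gamma)+2\eta. \tag{10}$$
Fix $\delta>0$. Since $h$ is upper semicontinuous, every limit point, as $\eta,\gamma\to0$, of times in $[\delta,1)$ that satisfy (10) is at least $\tau$. By symmetry $\tau_1$ is uniform on the grid, so $P(\tau_1<\delta)\le\delta+1/k$. It follows that $(\tau-\tau_1)_+\to0$ in probability.

Since $E\tau_1=\frac12$, (8) now gives $\tau_1\to\tau$ in $L^1$. Thus $\tau$ is uniform and $\xi(\tau_1)\to\xi(\tau)$ in probability. Exchangeability and the law of large numbers give convergence of the empirical distribution. Finally, $\tau$ is almost surely a continuity point of $h$ in $(0,1)$, so $\xi(\tau)=\ell(\tau)$. □

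## B Proof of Lemma 6

Throughout, $s$ is sufficiently large.

**The lower edge.** Put $x_*=\inf_{1/s\le t<1}\ell(t)$. We first show that
$$P(W<x_*)\le1/s,\qquad P(W\in I)\ge c\,s^{-1/2}|I|\ \text{ for intervals }I\subset[x_*,x_*+1]. \tag{11}$$
The first inequality holds because $\tau$ is uniform.

Property 1 of Lemma 5 gives $-\infty<x_*\le\ell(\frac14)\le-\sqrt s/3$. It also gives an absolute constant $t_*>0$ such that $\ell\ge-\sqrt s/4>x_*+1$ on $[1/s,t_*]$. For $t_*\le t<t'<1$, monotonicity of $h$ yields
$$\ell(t')\ge h(t)\sqrt{1+st'}\ge\ell(t)-C\sqrt s\,(t'-t).$$
After $t_*$, then, $\ell$ descends from above $x_*+1$ to arbitrarily near $x_*$, without downward jumps and at speed at most $C\sqrt s$. It spends time at least $|I|/(C\sqrt s)$ in $I$. This proves (11).

**The size of the adjustment.** The left side of (5) integrates to one against $G$, so it equals one for $G$-almost every $u$. For such $u$,
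$$Q_u(dx)=\frac{\varphi(x-u)}{g(x)}\,P(W\in dx)$$
is a probability measure, and $\int Q_u\,dG(u)$ is the law of $W$.

Applying (5) at $u+1$ gives $\int e^{x-u-1/2}\,dQ_u(x)\le1$. Hence $Q_u[u+1,\infty)\le e^{-1/2}<\frac23$. Together with (11), this gives
$$G(-\infty,x_*-1)\le3/s. \tag{12}$$
Applying (5) at $x_*$ and using (11) again gives
$$\max_{[x_*,x_*+1]}g\ge c\,s^{-1/2}. \tag{13}$$

We claim that $\int_{x_*}^{x_*+1}d_G(x)^2\,dx\ge c$ for all large $s$. Otherwise the integral tends to zero along some sequence of boundaries and fits with $s\to\infty$. Put $x_0=x_*+\frac12$. Since $d_G=-(\log g)'$, we then have $g(x)/g(x_0)\to1$ uniformly on $[x_*,x_*+1]$.

Under the posterior law $\varphi(x_0-u)\,dG(u)/g(x_0)$, the variable $u-x_0$ has moment generating function
$$e^{\lambda^2/2}\,g(x_0+\lambda)/g(x_0)\to e^{\lambda^2/2}\qquad(|\lambda|\le\tfrac12).$$
It therefore converges in law to $N(0,1)$. But by (12) and (13), it lies below $-\frac32$ with probability $O(s^{-1/2})$. This contradiction proves the claim, and (11) gives $\Delta^2\ge cs^{-1/2}$.

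**Truncation.** As in (3), $\exp(d_G^2/2)\le\varphi(0)/g$. Integrating (5) against $N(0,s-1)$ therefore gives
$$E\exp\{d_G(W)^2/2-W^2/(2s)\}\le\sqrt s .$$
Since $|W|\le\sup_{t\le1}|\xi(t)|$, we also have $E\exp\{W^2/(8s)\}\le C$. Hölder's inequality yields
$$E\exp\{d_G(W)^2/10\}\le Cs^{1/10}.$$
In particular $\Delta$ is finite. Moreover, the truncated function $F=d_G\,1\{|d_G|\le\log s\}$ satisfies $E\{d_G(W)-F(W)\}^2\le s^{-2}$. It suffices to bound $E\,ZF(W)$.

**Correlation with the noise.** Put $Z_t=\xi(t)/(1+st)$, so that $Z_0=Z$. For $t<t'$, the difference $Z_t-Z_{t'}$ is centered normal with variance at most $1/(1+st)$. It is independent of the path after $t'$, because $\operatorname{Cov}(Z_t,\xi(u))=1$ for all $u\ge t$.

Let $W'$ be the value of $\xi$ at the first time from $t'$ onward at which $\xi\le\ell$, or at time 1 if there is none. Then $W'$ is independent of $Z_t-Z_{t'}$. Also $W'=W$ outside the event $\{\tau\le t'\}$, which has probability $t'$. Hence
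$$|E(Z_t-Z_{t'})F(W)|\le2\log s\ E\big[|Z_t-Z_{t'}|\,1\{\tau\le t'\}\big]\le C\log s\ \frac{t'\sqrt{\log(2/t')}}{\sqrt{1+st}} .$$

Apply this with $(t,t')=(0,s^{-3/5})$ and with $(t,t')=(s^{-3/5},s^{-2/5})$. Each application contributes at most $Cs^{-3/5}(\log s)^{3/2}$. The remaining part of $Z$ is $Z_{s^{-2/5}}$, whose variance is at most $s^{-3/5}$. By the Cauchy–Schwarz inequality it contributes at most $s^{-3/10}\Delta$. This completes the proof. □
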